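\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Permanent activity and the failure transition in a sparse small-world network of excitable neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the failure transition of the Roxin--Riecke--Solla network, a ring of $N$ excitable integrate-and-fire neurons with $pN$ random directed shortcuts, at low density. Suppose that the synaptic delay satisfies a nonresonance condition. If the shortcuts are separated, activity evoked at one neuron lasts forever exactly when that neuron fires a second time. If $pN\to\infty$ and $p^2N\ln N\to0$, the probability of failure is $\exp[-pN\ln(pN)e^{-2pR}]+o(1)$, where $R$ is the recovery time in units of the delay. In this regime the critical density is asymptotically half of the mean-field estimate. The proof uses an exact solution for the first wave in the continuum small world. For neurons with a fixed absolute refractory period, longer than two delays and shorter than the recovery time, we obtain the same factor of one half without the nonresonance condition, whenever $p\to0$ and $pN\to\infty$.
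\end{abstract}
\maketitle

A small density of random shortcuts makes the distances in a lattice logarithmic \cite{WS}. The geometry of such small-world networks is now well understood, through mean-field theory \cite{NMW} and branching-process approximations \cite{BR,KV}. Far less has been proved about the nonlinear dynamics they support. Excitable dynamics is a difficult case because it is not monotone. An extra spike may open a new route for activity, or it may leave a neuron unable to transmit the next pulse.

Roxin, Riecke and Solla \cite{RRS} found that directed shortcuts allow a ring of excitable neurons to sustain activity after a single stimulus, and that this ability is lost as shortcuts are added. They estimated the critical density by equating the recovery time of a neuron with the mean-field time needed to cross the whole network. In later work with Madruga \cite{RRMS} they corrected the recovery time, reported that the earlier numerical agreement had been spurious, and presented the estimate as an upper bound. This leaves two questions. Where is the transition? And is the activity below it permanent, or only a long transient like those seen at higher densities? Exact persistence criteria are known for cellular automata on undirected lattices and graphs \cite{GGH,GLS}, and there is a sufficient one for two-state neurons on directed cycles \cite{JA}. They do not apply to neurons that sum their inputs.

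Here we answer both questions at low density. For the original neurons we assume that the delay is nonresonant, a condition defined below. Theorem~\ref{thm1} then reduces permanent activity on separated networks to a single spike, and Theorem~\ref{thm2} gives the limiting failure curve when $p^2N\ln N\to0$. Theorem~\ref{thm3} treats the refractory variant of \cite{RRMS} for all $p\to0$, including networks in which many neurons receive several shortcuts.

The network is a ring of $N$ neurons, each connected in both directions to its two neighbors. We add $M=pN$ directed shortcuts with independent uniform \emph{sources} and \emph{targets}. Between inputs the membrane potential obeys
\begin{equation}
\tau_m\dot V=I-V,\qquad I<1<I+g,\quad g<1/2 .
\end{equation}
A neuron fires when $V\ge1$ and is reset to $0$. After a delay $\tau_D$, each postsynaptic potential jumps by $g$. Simultaneous inputs are added before the reset. Initially $V=I$ everywhere, and neuron $0$, the \emph{origin}, is made to fire at time $0$.

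We measure time in units of $\tau_D$. Spikes then occur at integer times, and every spike except the stimulus has a \emph{trigger}, a presynaptic spike one step earlier. Neuron $w$ first fires at time $d(w)$, its directed distance from the origin. The activity \emph{persists} if there are infinitely many spikes and \emph{fails} otherwise. We write $F$ for the probability of failure.

Put $\gamma=e^{-\tau_D/\tau_m}$. A neuron that fires at $s$ and then receives inputs only at $s+j$ and $t$ has $V(t)=I+g-(I-g\gamma^{-j})\gamma^{t-s}$. This increases with $j$, and it reaches threshold when $t-s\ge R_j$, where
\begin{equation}
R_j=\left\lceil\frac{\tau_m}{\tau_D}\ln\frac{I-g\,e^{j\tau_D/\tau_m}}{I+g-1}\right\rceil .
\end{equation}
A neuron in a traveling pulse receives an echo from the next neuron at $j=2$, so its recovery time is $R=R_2$, as in \cite{RRMS}. We take $\tau_D$ small enough that $R\ge3$.

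We call the delay \emph{nonresonant} if $R_1=R_2$. For $g<I/2$, this holds for an asymptotic fraction $(I-2g)/(I-g)$ of the values of $1/\tau_D$. With the parameters $I=0.85$, $g=0.2$, $\tau_m=10$ of \cite{RRS}, the fraction is $69\%$. Of the delays in their Fig.~3, the values $0.6$, $0.8$, $1.4$, $1.6$ and $1.8$ are nonresonant, while $1.0$ and $1.2$ are resonant.

A spike is \emph{premature} if it follows the previous spike of the same neuron by less than $R$. The formula for $V(t)$ gives two rules.
\begin{itemize}
\item[(P1)] If a spike at $s$ is followed by a premature spike at $t$, then either at least three inputs arrive in $(s,t]$, or two arrive in $[s+3,t]$.
\item[(P2)] If the delay is nonresonant, a neuron that fires at $s$ and afterwards receives two inputs, one of them at time $s+R$ or later, fires again.
\end{itemize}

We begin with a fixed network. Call it \emph{separated} if its targets are distinct and pairwise nonadjacent, and none of them is a source or the origin. A shortcut $u\to v$ is \emph{re-entrant} if $d(u)+1-d(v)\ge R$. A neuron is a \emph{peak} if both of its ring neighbors first fire before it does.

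\begin{theorem}\label{thm1}
Consider a separated network.
\begin{itemize}
\item[(a)] If no shortcut is re-entrant, every neuron fires exactly once.
\item[(b)] If the delay is nonresonant, the activity persists if and only if the origin fires at least twice.
\item[(c)] If the delay is nonresonant, the activity persists whenever the target of a re-entrant shortcut is joined to the origin by a directed path containing no peak.
\end{itemize}
\end{theorem}

Premature spikes may occur even in a separated network. The next lemma shows that they are harmless.

\begin{lemma}\label{lem1}
In a separated network, (i) no neuron's second spike is premature; (ii) only targets fire prematurely; (iii) if $x$ fires at $s$ and a postsynaptic neuron of $x$ fires at $s+1$, then the next spike of $x$ is not premature.
\end{lemma}

\pf (i) Take the earliest premature second spike, of $w$ at $t<d(w)+R$. Every presynaptic $x$ has $d(x)\ge d(w)-1$, so it has not fired twice before $t$. Thus $w$ has received only first spikes, and those from the ring arrived by time $d(w)+2$. If $w$ is a target, one of its three incoming connections carried its trigger. In all cases at most two inputs arrive in $(d(w),t]$, and if there are two, one comes from the ring. This contradicts (P1).

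(ii) Suppose that no nontarget fires prematurely before time $t$. Let a target $v$ have consecutive spikes $\sigma<\sigma'\le t$ with $\sigma'-\sigma<R$. Its presynaptic neurons are nontargets, so each of its three connections delivers at most one input in $[\sigma,\sigma']$. One delivers at $\sigma$, and by (P1) both others deliver in $[\sigma+3,\sigma']$. Hence
\begin{equation}\label{star}
\text{each ring neighbor of $v$ fires in $[\sigma-1,\sigma'-1]$, but not at $\sigma$ or $\sigma+1$.}
\end{equation}

Now let $t$ be the time of the earliest premature spike of a nontarget $w$, and let $s$ be its previous spike. By (i), $s>0$, so that spike has a trigger. Suppose that a neighbor $v$ of $w$ has consecutive spikes $\sigma<\sigma'$ in $[s-1,t-1]$. Then $v$ is a target and (\ref{star}) applies. The only spike of $w$ in $[s-2,t-2]$ is $s$, so (\ref{star}) forces $\sigma=s+1$.

The neighbor that triggered $w$ therefore fires just once in $[s-1,t-1]$. The other fires at most twice, and if twice, first at $s+1$. So $w$ receives at most two inputs in $(s,t]$, and if two, one arrives at $s+2$. This contradicts (P1).

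(iii) For a nontarget this is (ii). A target projects only to its ring neighbors, so (\ref{star}) applies.\qed

\noindent\emph{Proof of Theorem~\ref{thm1}.}
(a) The earliest second spike, of $w$ say, is not premature and is triggered by the first spike of some $x$. Hence $d(x)+1\ge d(w)+R$. As $R\ge3$, the connection $x\to w$ is not a ring connection, so it is a re-entrant shortcut.

(b) If one neuron fires infinitely often, so do all, by (P2). For the converse we examine the neuron that falls silent first, a device familiar from chip-firing games \cite{Ta}. Suppose that the activity fails. Choose $w$ whose last spike occurs at the earliest time $s$, and assume $s>0$.

That spike was triggered by a spike of some $x$ at $s-1$. By the choice of $w$, the neuron $x$ fires again. By Lemma~\ref{lem1}(iii) it does so no earlier than $s-1+R$, so $w$ receives an input at time $s+R$ or later. Also, $w$ has a ring connection other than the one that triggered it. The neuron at its other end fires at time $s$ or later, giving $w$ a second input. By (P2), $w$ fires again, a contradiction. Hence $s=0$, which means that the origin fires only once.

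(c) A neuron $w$ that is not a peak receives the first spike of a ring neighbor after time $d(w)$. By (P2), it fires twice if it receives a different input at time $d(w)+R$ or later. The re-entrant shortcut provides this input to the first neuron of the path. If $x$ precedes $w$ on the path and fires twice, its second spike arrives no earlier than $d(x)+R+1\ge d(w)+R$. By induction the origin fires twice, and (b) applies.\qed

Nonresonance cannot be dropped from (b). Let $R_1>R_2=R$, let $N$ be large and odd, and use the two shortcuts $R\to1$ and $-R\to-1$. They launch two trains of period exactly $R$, and the origin fires repeatedly. The two antipodal neurons first fire together, so each receives its echo at $j=1$ and fails to respond to the second pulse. Their outer neighbors then receive no echo and fail to respond to the third. The block retreats by one neuron per cycle until it silences the sources. The activity fails after about $N/2-R$ cycles.

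We now turn to the random ensemble. The delay, and with it $R$, may depend on $N$.

\begin{theorem}\label{thm2}
Let $pN\to\infty$ and $p^2N\ln N\to0$. For nonresonant delays,
\begin{equation}\label{law}
F=\exp\!\left[-pN\ln(pN)\,e^{-2pR}\right]+o(1),
\end{equation}
and the probability that the activity fails after some neuron has fired twice tends to zero. For resonant delays, the right-hand side of (\ref{law}) is a lower bound on $F$.
\end{theorem}

The transition therefore lies at $2pR=\ln M+\ln\ln M+O(1)$, whereas the mean-field estimate of \cite{RRS,RRMS} gives $pR\sim\ln M$. In particular, for nonresonant delays with $(N\ln^3N)^{1/2}\ll R\ll N$,
\begin{equation}\label{pcr}
p_{cr}\sim\frac{\ln(N/R)}{2R}\sim\frac12\,p_{cr}^{\rm mean\ field}.
\end{equation}
The mean-field crossing time itself is correct to leading order, as Lemma~\ref{lem2} shows. But re-entry requires a shortcut from a late neuron to an early one, and none of the $M$ shortcuts joins the two extremes.

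To prove Theorem~\ref{thm2} we use the continuum small world \cite{NMW,BR}. Place neuron $w$ at position $pw$ on a circle of length $M$. Choose the shortcuts $(u_i,v_i)$ uniformly on the circle, and obtain the network by rounding to the nearest neurons. Let $\rho(x,y)$ be the directed distance on the circle when shortcuts have length zero, and put $D(x)=\rho(0,x)$. We write $|\cdot|$ for the measure of a set and ``whp'' for ``with probability tending to one''. The symbols $O_P$ and $o_P$ denote bounds in probability.

The function $D$ has slopes $\pm1$. At time $t$ the unreached set $\{D>t\}$ consists of arcs, called \emph{gaps}, each bounded by two moving \emph{fronts}. The \emph{lag} of a shortcut is $D(u_i)-D(v_i)\ge0$. A shortcut is \emph{effective} if its lag is zero and \emph{idle} otherwise. At a \emph{birth}, a front reaches the source of an effective shortcut, whose target splits a gap. At a \emph{death}, a gap closes.

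We parametrize the wave by its \emph{level} $a$, the length already covered. If $n(a)$ is the number of gaps at level $a$, that level is reached at time
\begin{equation}
t(a)=\int_0^a\frac{da'}{2n(a')} .
\end{equation}
A uniform point of the circle has a uniform level and lies on a uniformly chosen front at that level. Newman, Moore and Watts \cite{NMW} wrote rate equations for the mean number of gaps, and Barbour and Reinert \cite{BR} approximated the growth by a Yule process. The full law turns out to be explicit.

\begin{proposition}\label{exact}
(i) The function $n$ on $[0,M)$ has the same law as
\begin{equation}\label{queue}
n(a)=1+\#\{i\le M:\ b_i\le a<c_i\},
\end{equation}
where the pairs $(b_i,c_i)$ are independent and uniform on $[0,M]^2$.

(ii) Given the function $n$, the following choices are independent and uniform: the front carrying the source at each birth, the gap that it splits, and the gap that closes at each death. (Fronts and gaps are numbered clockwise from $0$.)

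(iii) Given the effective shortcuts, the idle ones are independent and uniform on $\{(u,v):D(u)>D(v)\}$, a set of area $M^2/2$.
\end{proposition}

\pf Let $D^{(i)}$ be the distance from $0$ computed without shortcut $i$. It is independent of $(u_i,v_i)$, so almost surely $D^{(i)}(u_i)\ne D^{(i)}(v_i)$. If the first value is larger, the shortcut is idle and $D=D^{(i)}$. Otherwise it is effective and creates a local minimum of $D$. Deleting idle shortcuts, or adding pairs with $D(u)>D(v)$, does not change $D$. This proves (iii).

Suppose there are $k$ effective shortcuts, and omit the final death. This leaves $2k$ events, at times $\theta_1<\dots<\theta_{2k}$ and levels $a_1<\dots<a_{2k}<M$. Let $n_j$ be the number of gaps just before event $j$. The event types and the choices in (ii) fix the circular order of the extrema of $D$. The times fix their heights, the highest being determined by the total length. These data therefore determine $D$ and the effective shortcuts.

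Conversely, any such data define a function with slopes $\pm1$ and a set of shortcuts for which it is the distance from $0$. Indeed, the function increases along any path by at most the length of the path. Equality is attained by descending the function and jumping back from each minimum to its source.

Fix the types and choices. Neighboring minima of heights $s,s'$ that enclose a maximum of height $m$ are $2m-s-s'$ apart. For fixed birth times, the map from the $k$ death times to the $k$ targets thus has Jacobian $2^k$. A source reached at time $s$ lies at distance $s-s'$ from an earlier minimum of height $s'$. For fixed targets, the map from birth times to sources is therefore triangular with diagonal entries $\pm1$. Hence $du\,dv=2^k\,d\theta$, while $da=\prod_j(2n_j)\,d\theta$.

The resulting density does not depend on the choices, which proves (ii). There are $2n_j^2$ choices at a birth and $n_j$ at a death. Summing over them, the density of the levels for a given sequence of types is
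\begin{equation}\label{dens}
\frac{M!}{(M-k)!}\,\frac{2^{-(M-k)}}{M^{2k}}\prod_{\rm births}n_j .
\end{equation}

In (\ref{queue}), each pair with $b_i<c_i$ produces a birth and a death. The corresponding density has the same prefactor, multiplied by the number of ways to match the deaths with earlier births, which is $\prod_{\rm deaths}(n_j-1)$. This equals the product in (\ref{dens}), since steps from $n$ to $n+1$ are as numerous as steps from $n+1$ to $n$. The densities agree. They have total mass one, so the configurations with simultaneous events, which we ignored, have probability zero.\qed

In particular, $k$ is binomial with parameters $M$ and $1/2$. For $r>0$ define
\begin{equation}
\Lambda(r)=\frac1M\big|\{(u,v):D(u)-D(v)\ge r\}\big|=\frac1M\big|\{(b,c):t(c)-t(b)\ge r\}\big| .
\end{equation}
By Proposition~\ref{exact}(iii),
\begin{equation}\label{nolag}
\Pr(\text{no lag is at least }r)=\E\big[(1-2\Lambda(r)/M)^{M-k}\big].
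\end{equation}

\begin{lemma}\label{lem2}
Let $M\to\infty$.

(i) $t(M/2)=\frac12\ln M+O_P(1)$, $t(M)=\ln M+O_P(1)$, and $t(3M/4)-t(M/2)=\frac12\ln3+o_P(1)$.

(ii) For all $r>0$, $\Lambda(r)\le M\,G(2r-Z)$, where $Z=O_P(1)$ and $G$ is a decreasing function with $G(x)\sim xe^{-x}$.

(iii) If $2r=\ln M+\ln\ln M+z+o(1)$, then $\Lambda(r)=e^{-z}+o_P(1)$. The pairs with $b>M/\ln M$ contribute $o_P(1)$.
\end{lemma}

\pf By (\ref{queue}), $n(a)-1$ is binomial with mean $\mu=a(M-a)/M$. Thus $\E(n-\mu)^2\le\mu+1$ and $\E n^{-2}\le2\E[1/(n(n+1))]\le2/\mu^2$. The Cauchy--Schwarz inequality gives $\E|1/n-1/\mu|\le2\mu^{-3/2}$ when $\mu\ge1$. For $\omega\ge2$ it follows that
\[
Z_\omega=\int_\omega^{M-\omega}\Big|\frac1n-\frac1\mu\Big|\,da\quad\text{satisfies}\quad \E Z_\omega=O(\omega^{-1/2}).
\]
Let $\ell(a)=\ln[a/(M-a)]$, so that $\ell'=1/\mu$. For $b<c$, the quantity $2t(c)-2t(b)$ is at most $\ell(c)-\ell(b)+Z$, with $Z=Z_2+4$. If $b,c\in[\omega,M-\omega]$, it differs from $\ell(c)-\ell(b)$ by at most $Z_\omega$. Together with $n\ge1$, this proves (i).

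With $y=-\ell(b)$, the fraction of pairs $(b,c)$ satisfying $\ell(c)-\ell(b)\ge x$ is
\[
G(x)=\int_{-\infty}^\infty\frac{e^{-y}}{(1+e^{-y})^2}\,\frac{dy}{1+e^{x-y}} .
\]
The integrand is at most $e^{-x}\min(1,e^{2y},e^{x-y})$. It is asymptotic to $e^{-x}$ when $y$ and $x-y$ are both large. Hence $G(x)\sim xe^{-x}$, which proves (ii).

For (iii) take $\omega=\ln M$ and $x=2r+O(1)$. The same bound on the integrand shows that $b<\omega$ and $b>M/\omega$ each contribute $O(e^{-x}\ln\ln M)=o(1/M)$ to $G(x)$. By symmetry, so does $c>M-\omega$. On the remaining pairs the error is $Z_\omega=o_P(1)$, and $MG(2r)\to e^{-z}$.\qed

To return to the network we count paths. Starting from a given point, the expected number of sequences of $j$ distinct shortcuts that can be traversed in order with total arc length at most $t$ is at most $(2t)^j/j!$. Summing over $j$ gives
\begin{equation}\label{ball}
\E\,|\{y:\rho(x,y)\le t\}|\le e^{2t}-1 .
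\end{equation}
If shortcuts may be used in both directions, the corresponding bound is $e^{4t}$.

Whp $\max D\le2\ln M$, and the same count with $j=\lceil20\ln M\rceil$ shows that whp all geodesics from $0$ use fewer than $20\ln M$ shortcuts. Each shortcut takes one time step, and rounding its ends changes the arc length by at most $p$. Hence whp, for all neurons $w$,
\begin{equation}\label{compare}
D(pw)\le p\,d(w)\le D(pw)+40p\ln M .
\end{equation}
Put $\eta=50p\ln M$. Then whp every shortcut with lag at least $pR+\eta$ is re-entrant, and every re-entrant shortcut has lag at least $pR-\eta$.

\begin{lemma}\label{lem3}
Under the assumptions of Theorem~\ref{thm2}, whp the network is separated, and each endpoint of a shortcut has a unique network geodesic from the origin. This geodesic is the rounding of the continuum geodesic, and it contains no peak.
\end{lemma}

\pf Call the origin and the endpoints \emph{marked}. Since $D^{(i)}$ has at most $2M$ linear pieces, the following hold for a given $i$ with probability $1-O(\eta)$. Both $u_i$ and $v_i$ are farther than $\eta$ from all other marked points and from all local maxima of $D^{(i)}$, and $|D^{(i)}(u_i)-D^{(i)}(v_i)|>\eta$. As $M\eta\to0$, whp they hold for all $i$. The network is then separated.

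A \emph{step} $x\to y$ is a shortcut, or an arc between consecutive marked points. Its \emph{slack} is $D(x)+\text{length}-D(y)\ge0$. We claim that each endpoint $y$ has just one incoming step of zero slack, and that its other incoming steps have slack greater than $\eta$. Effective shortcuts have zero slack and idle ones have slack greater than $\eta$. For an arc ending at an endpoint $y$ of shortcut $i$, there are three cases.
\begin{itemize}
\item If $D(x)<D^{(i)}(x)$, then $D(x)\ge D(u_i)\ge D(y)$. The slack is at least the length of the arc, which exceeds $\eta$.
\item If $D(x)=D^{(i)}(x)$ and $D(y)<D^{(i)}(y)$, then $y$ is an effective target. The slack is at least $D^{(i)}(y)-D(y)>\eta$.
\item Otherwise the slack is twice the length over which $D^{(i)}$ descends from $x$ to $y$. Such a descent ends at $y$ and starts at $x$ or at a local maximum, so the slack is zero or exceeds $\eta$. It cannot vanish on both sides of $y$, since $y$ is not a local maximum.
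\end{itemize}
This proves the claim. By (\ref{compare}), a network geodesic to an endpoint consists of steps of total slack at most $\eta$. All these slacks vanish, so it is the unique continuum geodesic. A peak on it would produce a second network geodesic.\qed

It remains to find the path required in Theorem~\ref{thm1}(c). Say that $y$ \emph{descends} from $x$, and write $x\prec y$, if $x$ lies on the continuum geodesic from $0$ to $y$. A \emph{return route} from $x$ is a sequence of idle shortcuts $(u_1,v_1),\dots,(u_j,v_j)$ such that $x\prec u_1$, $v_i\prec u_{i+1}$ for $i<j$, and the geodesic to $v_j$ uses no shortcut. Suppose that $x$ is an endpoint. Following the route and then reversing this last geodesic gives a directed path to the origin. Under Lemma~\ref{lem3} this path contains no peak.

\begin{lemma}\label{lem4}
If $2r=\ln M+\ln\ln M+O(1)$, then whp the target of every shortcut with lag at least $r$ has a return route.
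\end{lemma}

\pf Put $\omega=\ln M$, $Q=(\ln\omega)^{1/4}$ and $t^*=t(M/2)$. Let $L$ be the set of points with level above $M/2$, and let $L'\subset L$ be those with level at most $3M/4$. Whp $1/2\le t(3M/4)-t^*\le1$.

\emph{Step 1: an early point has many late descendants.} Let $\Sigma(a)$ be the sum of $1/(n-1)$ over the deaths up to level $a$, with $n$ taken just before each death. In (\ref{queue}), deaths at level $c$ have intensity $c/M$. Given such a death, $n-1$ is one plus a binomial variable with parameters $M-1$ and $\mu/M$, so $\E[1/(n-1)]\le1/\mu$. Hence $\E\Sigma(a)\le\int_0^a dc/(M-c)$.

Set $a_1=M/\omega$ and $a_2=M/\sqrt\omega$. Whp, $\Sigma(a_2)=o(1)$, $e^{-\Sigma(3M/4)}\ge1/Q$, and $n(a_2)/n(a_1)\sim\sqrt\omega$. Condition on such a function $n$, and let $v$ be the position of any specified front at a level $b\le a_1$. All the following estimates are uniform in this choice.

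By Proposition~\ref{exact}(ii), a front is removed at each death with probability $1/n$, and carries the source at each birth with probability $1/(2n)$. The front through $v$ thus survives to $a_2$ with probability $1-o(1)$. The sum of $1/n$ over the births in $(a_1,a_2]$ is at least $\ln[n(a_2)/n(a_1)]$, so the probabilities $1/(2n)$ of these births add up to at least $\frac14\ln\omega-o(1)$. Each birth that the front causes creates a clockwise front, which survives to $a_2$ with probability $1-o(1)$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ at least $\frac15\ln\omega$ clockwise fronts descending from $v$ are alive at level $a_2$.

Each of these survives to level $3M/4$ with the same probability $q=\prod(1-1/n)\ge1/Q$, the product being over the intervening deaths. Two clockwise fronts never bound the same gap, so both survive with probability $\prod(1-2/n)\le q^2$. By Chebyshev's inequality, with probability $1-o(1)$ at least a fraction $q/2$ survive. Each survivor sweeps a length at least $1/2$ of $L'$. Therefore, with probability $1-o(1)$,
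\begin{equation}\label{desc}
|\{y\in L:v\prec y\}|\ge\frac{\ln\omega}{20Q}\ge Q^2 .
\end{equation}

\emph{Step 2: two properties of the effective shortcuts.} First, whp $D(x)=x$ on $[0,Q]$ and $Q<t^*-32$. Indeed, the path count shows that $D(Q)<Q$ has probability at most $2Qe^{2Q}/M$.

Second, whp the descendants of any $M/(16Q)$ fronts at time $t^*-32$ cover at most half of $L'$. To see this, let $m(y)$ be the measure of the ball of radius $66$ about $y$ when shortcuts may be used in both directions. Its mean is bounded, so whp $|\{m>Q\}|\le M/16$. If one of these fronts has a descendant $y\in L'$ with $m(y)\le Q$, all its descendants in $L'$ lie in that ball and have measure at most $Q$. The total covered is therefore at most $M/8=|L'|/2$.

\emph{Step 3: growing return routes.} Condition on effective shortcuts that have these properties and satisfy $k\le0.6M$. Set one idle shortcut aside. With probability $1-o(1)$, the others can be coupled to contain a Poisson process of intensity $1/(2M)$ on $\{D(u)>D(v)\}$. Keep only its shortcuts from $L$ to the complement of $L$. Their targets form a Poisson process of rate $1/4$. Their sources are independent and uniform on $L$, and we draw them as needed from a sequence $\xi_1,\xi_2,\dots$.

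Start a queue with the targets in $[0,Q]$. At step $j$, remove a target from the queue and reveal its source $\xi_j$. If the ancestor of $\xi_j$ at time $t^*-32$ has not occurred before, add all targets on the part of the geodesic to $\xi_j$ where $t^*-32<D<t^*$. This part has length $32$ and has not been examined, because geodesics form a tree. By induction, every ancestor of a revealed source has a return route.

During the first $J=\lfloor M/(16Q)\rfloor$ steps, the ancestor is new with conditional probability at least $1/4$, by Step~2. In that case a Poisson number of targets with mean $8$ is added. The queue thus dominates a fixed random walk with drift $+1$, started from a Poisson variable of mean $Q/4\to\infty$. It lasts for $J$ steps with probability $1-o(1)$. If $v$ satisfies (\ref{desc}), the probability that none of $\xi_1,\dots,\xi_J$ descends from $v$ is at most $(1-2Q^2/M)^J\to0$. So $v$ has a return route with probability $1-o(1)$, uniformly.

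\emph{Step 4: summing over shortcuts.} Given $n$, the lag of a shortcut depends only on the levels of its ends. Consider the shortcuts with lag at least $r$, target level at most $a_1$, and no return route. By Steps 1 and 3, their expected number given $n$, restricted to the event in Step~2, is at most $2\Lambda(r)\cdot o(1)$. By Lemma~\ref{lem2}(iii), $\Lambda(r)=O_P(1)$, and whp no shortcut with lag at least $r$ has its target above level $a_1$.\qed

\noindent\emph{Proof of Theorem~\ref{thm2}.}
By passing to subsequences, assume that $2pR-\ln M-\ln\ln M\to z\in[-\infty,\infty]$. Suppose first that $z$ is finite. Since $\eta\to0$, (\ref{nolag}) and Lemma~\ref{lem2}(iii) show that, for either sign, the probability that no lag reaches $pR\pm\eta$ tends to $\exp(-e^{-z})$.

If no lag reaches $pR-\eta$, then whp every neuron fires exactly once, by Theorem~\ref{thm1}(a). This holds for all delays. If some lag reaches $pR+\eta$ and the delay is nonresonant, then whp the activity persists, by Lemmas~\ref{lem3} and \ref{lem4} and Theorem~\ref{thm1}(c). This proves the theorem for finite $z$. Both sufficient conditions are monotone in $R$, so the cases $z=\pm\infty$ follow by comparison.\qed

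Once $p^2N$ is large, many neurons receive two shortcuts and Theorem~\ref{thm1} no longer applies. We can treat this range for the variant considered in \cite{RRMS}, in which a neuron ignores its inputs for a time $T_r$ after each spike while its potential continues to relax. Fix $I$, $g$, $\tau_m$ and $T_r$, and assume
\begin{equation}\label{refr}
2\tau_D<T_r<T_R=\tau_m\ln\frac{I}{I+g-1}.
\end{equation}
Echoes are now ignored. From here on $R=\lceil T_R/\tau_D\rceil$, and premature and re-entrant refer to this value.

\begin{theorem}\label{thm3}
Assume (\ref{refr}), with no resonance condition.
\begin{itemize}
\item[(a)] On a network in which no neuron receives two shortcuts, the activity persists if and only if some shortcut is re-entrant. Otherwise every neuron fires exactly once.
\item[(b)] If $pN\to\infty$ and $p^2N\to0$, then (\ref{law}) holds.
\item[(c)] If $pN\to\infty$ and $p\to0$, then $F\to0$ when $\ln(pN)-2pR\to\infty$, and $F\to1$ when $\liminf 2pR/\ln(pN)>1$.
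\end{itemize}
\end{theorem}

For these neurons, (\ref{pcr}) thus holds throughout $\ln N\ll R\ll N$.

Three rules replace (P1) and (P2). Spikes of a neuron are at least three steps apart. An input arriving at least $R$ steps after the latest spike fires the neuron. A premature spike at $t$, following a spike at $s$, requires two inputs in $[s+3,t]$. Call a neuron \emph{regular} if it never fires prematurely, and let $t_j(w)$ be the time of its $j$th spike, or $\infty$ if there is none.

\begin{lemma}\label{lem5}
(i) Let $x\to w$ be a connection. If $t_j(w)\le t_l(x)+1$ and $t_{l+1}(x)\ge t_l(x)+R$, then $t_{j+1}(w)\le t_{l+1}(x)+1$.

(ii) If a re-entrant shortcut lies on a directed cycle of regular neurons, the activity persists.

(iii) Let $w,w'$ be ring neighbors, neither of which fires prematurely before $t$. If $w$ has consecutive spikes $s<t<s+R$, then $w'$ does not fire in $[s+2,t-1]$.
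\end{lemma}

Part (i) is a one-sided form, for directed connections, of the winding-number conservation in \cite{GGH,GLS}.\medskip

\pf (i) The input at $t_{l+1}(x)+1$ arrives at least $R$ steps after $t_j(w)$. Either $w$ has already fired again or it fires then.

(ii) Since $t_1=d$, part (i) gives $t_j(w)\le t_j(x)+1$ for all $j$ on each connection $x\to w$ of the cycle. The re-entrant shortcut $u\to v$ has $t_2(v)\le t_1(u)+1$, hence $t_{j+1}(v)\le t_j(u)+1$ for all $j$. So $t_{j+1}(v)$ exceeds $t_j(v)$ by at most the length of the cycle.

(iii) Write $s=t_j(w)$. Applying (i) in both directions gives $|t_j(w')-s|\le1$. A further spike of $w'$ before $t$ would be premature, since $s-1+R\ge t$.\qed

\noindent\emph{Proof of Theorem~\ref{thm3}(a) and (b).}
Consider the earliest premature spike, at $t$, following a spike at $s$. By Lemma~\ref{lem5}(iii) the ring supplies no input in $[s+3,t]$, and the single shortcut supplies at most one. This is too few, so all neurons are regular. A re-entrant shortcut gives persistence by Lemma~\ref{lem5}(ii). In its absence no neuron fires twice, as in Theorem~\ref{thm1}(a).

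If $p^2N\to0$, whp no two targets coincide, and $\eta\to0$. Part (b) follows from (a), (\ref{nolag}), Lemma~\ref{lem2} and (\ref{compare}).\qed

For part (c) we must confine the premature spikes for all time. Fix an integer $h$ with $2^{h-1}\ge T_R/T_r$. Call a shortcut \emph{crowded} if its source is within ring distance $2h+1$ of a target, or its target is within $2h+1$ of the target of another shortcut. Call a neuron \emph{safe} if it is farther than $h+1$ from the target of every crowded shortcut.

\begin{lemma}\label{lem6}
Safe neurons are regular.
\end{lemma}

\pf A \emph{burst of order $m\ge1$} at $w$ is an interval $[s,t]$ with $t-s<R$ and two properties. First, $w$ fires at $s$, at $t$, and at least $m+1$ times in all. Second, every spike of $w+1$ in $[s-1,t-1]$ comes one step after a spike of $w$. The refractory period forces $m<T_R/T_r\le2^{h-1}$.

Suppose that $w$ is not a target. During the burst its inputs from $w+1$ are ignored, so all its spikes are triggered by $w-1$, and each interspike interval requires two inputs from $w-1$. Thus $w-1$ fires at least $2m+1$ times in $[s-1,t-1]$, including at both ends. Since $w$ does not fire at $s-2$ or $s-1$, this interval is a burst of order $2m$ at $w-1$.

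There is one exception: the spike at $s$ may be the stimulus. In that case, starting from the first spike of $w-1$ at time $2$ or later gives a burst of order $2m-1\ge m$. The exception occurs at most once as we move along the ring. A burst at $w$ therefore requires a target among $w,w-1,\dots,w-h+1$.

Now let $[x,y]$ be an arc with $x<y$ and no target in $[x-h,x]\cup[y,y+h]$. Suppose that each neuron of the arc receives at most one shortcut, from a regular source. We claim that the whole arc is regular. Take its earliest premature spike, at $t$, following a spike at $s$. By Lemma~\ref{lem5}(iii), neighbors within the arc supply no input in $[s+3,t]$. The neuron must therefore be an end of the arc, by symmetry $x$, and $x-1$ fires twice in $[s+2,t-1]$. These two spikes delimit a burst at $x-1$, which is impossible.

Applying the claim to $[w,w+1]$ shows that $w$ is regular if no target is within $h+1$ of it. In particular, sources of uncrowded shortcuts are regular. Any other safe neuron lies in $[v-h-1,v+h+1]$ for the target $v$ of an uncrowded shortcut, and the claim applies to that arc.\qed

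\noindent\emph{Proof of Theorem~\ref{thm3}(c): persistence.}
Let $S$ be the strongly connected component of the safe neurons that has more than $N/2$ members, or the empty set if there is none. Let $Y$ be the number of shortcuts with an endpoint outside $S$. We first show by a standard expansion argument that $\E Y=o(M)$.

Fix a small $\epsilon>0$, and divide the ring into $m=\lfloor\epsilon^2M/4\rfloor$ nearly equal arcs, called blocks. Whp, for any two collections of at least $\epsilon m$ blocks, some shortcut leads from the first to the second. The probability of the contrary is at most $4^me^{-\epsilon^2M/2}$. The expected number of crowded shortcuts is $O(pM)$, so whp all but $o(m)$ blocks are entirely safe.

Order the strong components of the graph of safe blocks topologically, and take the component at which the cumulative size first reaches $\epsilon m$. Fewer than $\epsilon m$ blocks precede it. Fewer than $\epsilon m$ follow it, since no shortcut leads backwards. So whp $S$ contains all but $3\epsilon m$ blocks. The number of endpoints in a block has second moment $O((M/m)^2)$, and the Cauchy--Schwarz inequality gives $\E Y=O(\sqrt\epsilon M)+o(M)$. As $\epsilon$ is arbitrary, $\E Y=o(M)$.

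Fix $A>0$, and consider the shortcuts whose targets are within $A/p$ of the origin. There is at least one with probability $1-e^{-2A}+o(1)$. The set $S$ does not depend on the position of the origin, so by rotation invariance the expected number of them with an endpoint outside $S$ is $O(\E Y/M)=o(1)$.

If such a shortcut $i$ is not re-entrant, then $D^{(i)}(u_i)\le pR+A+1$. This event is independent of $v_i$, and by (\ref{ball}) it has probability at most $e^{2(pR+A+1)}/M\to0$. So whp all these shortcuts are re-entrant and lie in $S$. Lemmas~\ref{lem5}(ii) and \ref{lem6} give $\limsup F\le e^{-2A}$, and $A$ is arbitrary.\qed

\noindent\emph{Proof of Theorem~\ref{thm3}(c): failure.}
Let $\Gamma$ be the undirected multigraph induced on the neurons within $h+1$ of an endpoint. It contains all irregular neurons. We claim that whp it is a forest whose paths have length $O(\ln M)$.

List the $2M$ endpoints in circular order, and \emph{link} consecutive ones that are at most $2h+3$ apart. Apart from its two end pieces, a path in $\Gamma$ consists of links and shortcuts, and so does a cycle. Between successive links it stays at an endpoint or crosses a shortcut, which can be specified in at most $4M$ ways. For small $p$ the links cannot surround the ring. Hence $j$ specified links impose $j$ independent proximity conditions, each of probability $(4h+7)/N$. With $C=4(4h+7)$, the expected number of cycles is at most $\sum_{j\ge1}(Cp)^j\to0$. The expected number of paths with $j=\lceil\ln M\rceil$ links is at most $4M(Cp)^j\to0$. This proves the claim.

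Call a spike a \emph{renewal} if it is neither a first spike nor premature. Trace triggers backwards from any spike that occurs no later than the earliest renewal. We pass through premature spikes until we reach a first spike. The premature spikes form a walk in $\Gamma$ that never reverses immediately, because spikes of one neuron are at least three steps apart. In a forest such a walk is a path, so it has length $O(\ln M)$. If there is no renewal, the activity therefore fails.

If there is a renewal, the earliest one gives, through (\ref{compare}), points $x,y$ with
\[
\rho(x,y)\le\delta,\qquad D(x)-D(y)\ge pR-\delta,\qquad\delta=O(p\ln M).
\]
Let $\rho_0\ge\rho$ be the distance using only effective shortcuts. Along a geodesic from $x$ to $y$, the function $D$ changes by at most $\delta$ except across idle shortcuts. So there are distinct idle shortcuts $(u_1,v_1),\dots,(u_j,v_j)$, with $j\ge1$, such that
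\[
D(u_1)-D(v_j)\ge pR-2\delta,\qquad\sum_{i<j}\rho_0(v_i,u_{i+1})\le\delta .
\]

Put $\beta=p^{-1/2}$ and $\kappa=M^{-1}\iint e^{-\beta\rho_0(v,u)}\,dv\,du$. By (\ref{ball}), $\E\kappa\le2/(\beta-2)\to0$. By Proposition~\ref{exact}(iii), given the effective shortcuts, the expected number of such sequences is at most
\[
2e^{\beta\delta}\,\Lambda(pR-2\delta)\sum_{j\ge1}(2\kappa)^{j-1}.
\]
Here $\beta\delta=o(\ln M)$. If $2pR\ge(1+\epsilon)\ln M$, Lemma~\ref{lem2}(ii) gives $\Lambda(pR-2\delta)\le M^{-\epsilon/2}$ whp. The bound tends to zero in probability, so whp there is no renewal.\qed

In conclusion, the failure transition in sparse small-world rings is governed by the largest lag across a shortcut, which is asymptotically half the time needed to cross the network. For the original neurons with a nonresonant delay and $p^2N\ln N\to0$, the failure curve is the double exponential (\ref{law}), and activity that outlives the first wave is permanent with probability tending to one. With the refractory period (\ref{refr}), the leading-order threshold is the same for all $p\to0$.

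These are asymptotic statements in which the recovery time spans a growing number of delays. They do not claim quantitative accuracy at the sizes simulated in \cite{RRS}. For the original neurons with a resonant delay we have proved only the lower bound on $F$, and the two-shortcut example shows that late failure is then possible on individual networks. The chaotic transients at densities of order one also remain open.

\end{document}
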